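# Convex Monte Carlo Optimization and a Critical Summability Law for Path Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex $G$-Lipschitz function $F$ is minimized over a compact convex set of diameter $D$ in $R^n$, from one unbiased subgradient observation per step. The conditional moments of order $p\in(1,2]$ of the observations are at most $G^p$, with $G$ and $p$ known. A procedure is constructed whose sampling points $x^k$ satisfy

$$\mathbf E\sum_{k=1}^\infty k^{-1/p}\big(F(x^k)-\min F\big)\le c(p)\,n^{19}GD .$$

No smoothness, growth condition or uniqueness of the solution is needed. The cumulative error is therefore $o(k^{1/p})$ almost surely on every such problem, although its minimax order is $k^{1/p}$. The order of the weights cannot be increased, and the constant must grow at least as $\sqrt n$. For $p=2$, under moment and variance conditions on the observed values, their arithmetic mean obeys a central limit theorem centered at the optimal value. For unconstrained problems with $p=2$ that have a solution, a simple linear recursion has cumulative error $o(\sqrt k)$ in probability.

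## Contents

1. Introduction
2. Summability Law and Limit Theorems
3. Applications
4. Proofs

## 1 Introduction

Monte Carlo optimization, in the sense of Ermoliev and Norkin [10], seeks the least value $F^*$ over $X\subseteq R^n$ of

$$F(x)=\int f(x,\theta)\,\mathbf P(x,d\theta) \tag{1}$$

by a simulation that adjusts $x$ as it runs. Step $k$ draws $\theta^k$ from $\mathbf P(x^k,\cdot)$. It returns the value $\zeta^k=f(x^k,\theta^k)$ and an estimate $\xi^k$ of a subgradient of $F$ at $x^k$. Since the distribution depends on the decision, a sample cannot in general be reused at a better point found later. The natural estimate of $F^*$ is then $F^k=k^{-1}\sum_{s\le k}\zeta^s$. The laws of large numbers in [10] give conditions for its consistency.

Ordinary Monte Carlo integration is the case in which a solution is known beforehand. Does not knowing the solution cost any accuracy? We have

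$$F^k-F^*=\frac1k\sum_{s=1}^k\big(\zeta^s-F(x^s)\big)+\frac{R_k}{k},\qquad R_k=\sum_{s=1}^k h_s,\quad h_s=F(x^s)-F^*. \tag{2}$$

The first term is the usual sampling error, of order $k^{-1/2}$. The second is a bias, determined by the cumulative error (regret) $R_k$. The bias is negligible when

$$R_k=o(\sqrt k). \tag{3}$$

The standard tools for these two terms are as follows.

**Theorem 1.1** (see [19]). *Let $F$ be convex on a compact convex set $X$ of diameter $D$. Let $\xi^k$ be conditionally unbiased subgradients with second moments at most $G^2$. If $x^{k+1}=\Pi_X(x^k-\rho_k\xi^k)$, where $\Pi_X$ is the projection and $\rho_k\ge0$ are deterministic, then*

$$\mathbf E\sum_k\rho_kh_k\le\frac12\Big(D^2+G^2\sum_k\rho_k^2\Big).$$

**Theorem 1.2** (see [12, 14]). *Let $\eta^s$ be martingale differences with conditional variances $\sigma_s^2$ and uniformly bounded conditional absolute moments of some order $q>2$. Let $\tau_v$ be finite stopping times. Suppose that, as $v\to\infty$, $\tau_v/v$ is bounded in probability and $v^{-1}\sum_{s\le\tau_v}\sigma_s^2$ tends in probability to a constant $\sigma^2$. Then $v^{-1/2}\sum_{s\le\tau_v}\eta^s\Rightarrow\mathcal N(0,\sigma^2)$.*

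By Kronecker's lemma, (3) would follow from $\sum_kh_k/\sqrt k<\infty$. These are exactly the weights at which the bound of Theorem 1.1 begins to diverge, and the usual method does violate (3) (Example 3.1). Moreover, for every procedure and every $k$ some problem has $\mathbf ER_k$ of order $\sqrt k$. If only moments of order $p\le2$ are bounded, the minimax order is $k^{1/p}$ [20].

Property (3) is known under additional structure, such as strong convexity [13] or a Bernstein condition [16]. With exact subgradients, $R_k$ can be kept bounded by $O(nGD)$; see Cai et al. [5] and the references there. For general noisy convex problems the closest result is due to Hinder and Jiang [15]. For convex, uniformly Lipschitz sample functions on $R^n$, their parameter-free method returns a point with expected error $o(k^{-1/2})$, and they show that no faster rate holds for all problems. Their upper bound is asymptotic and concerns the returned point, whereas (2) involves every point at which a sample is drawn.

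For the optimal value itself, confidence bounds of order $k^{-1/2}$ are given in [11, 17]. The sample average approximation, which reuses all samples at all points, has a limit law that is in general not normal when the solution is not unique [23]. Online martingale estimates of an optimal value, valid when the bias is negligible, were studied in [18].

This paper shows that in finite dimension the critical series can be made to converge on all convex Lipschitz problems at once. Its expected sum has a uniform bound, polynomial in $n$ (Theorem 2.1). Thus a given problem can be as hard as the worst case on only a bounded number of dyadic time scales. Theorem 2.2 gives the resulting limit theorems for $F^k$. Theorem 2.3 shows that the weights are the largest possible and that the dimension must enter. Theorem 2.4 obtains the weaker property (3) from a simple averaging rule. Section 3 contains examples, and Section 4 contains all proofs.

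## 2 Summability Law and Limit Theorems

Fix $p\in(1,2]$ and put $\alpha=1-1/p$. Let $X\subset R^n$ be a compact convex set of diameter $D>0$. Let $F$ be convex on $X$ with Lipschitz constant $G$, and let $X^*$ be its set of minimizers. We write $g\in\partial F(x)$ if $F(y)\ge F(x)+\langle g,y-x\rangle$ for all $y\in X$.

A *procedure* chooses $x^k\in X$ as a measurable function of $\xi^1,\dots,\xi^{k-1}$ and of auxiliary random numbers, each independent of everything that precedes it. Let $\mathbf E_k$ denote expectation conditional on the entire past, including the choice of $x^k$. We assume that

$$\mathbf E_k\xi^k\in\partial F(x^k),\qquad \mathbf E_k\|\xi^k\|^p\le G^p\quad\text{a.s.} \tag{4}$$

Otherwise the distribution of $\xi^k$ may depend arbitrarily on time and on the path.

**Theorem 2.1** *There is a procedure, depending only on $X$, $G$ and $p$, such that for every $F$ as above and all observations satisfying (4),*

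$$\mathbf E\sum_{k=1}^\infty\frac{F(x^k)-F^*}{k^{1/p}}\le C_nGD,\qquad C_n=c(p)\,n^{19}. \tag{5}$$

**Corollary 2.1** *For this procedure $k^{-1/p}R_k\to0$ a.s. and in mean, and*

$$\mathbf E\sup_k k^{-1/p}R_k\le C_nGD,\qquad \sum_{j=0}^\infty2^{-j/p}\,\mathbf ER_{2^j}\le4C_nGD .$$

*In particular, for each $\varepsilon>0$, at most $4C_n/\varepsilon$ of the horizons $k=2^j$ have $\mathbf ER_k\ge\varepsilon GDk^{1/p}$. Also $F(k^{-1}\sum_{s\le k}x^s)-F^*=o(k^{-\alpha})$ a.s.*

To estimate $F^*$, suppose that the values observed at the same points satisfy

$$\mathbf E_k\zeta^k=F(x^k),\qquad \mathbf E_k(\zeta^k-F(x^k))^2=\sigma^2(x^k),\qquad \mathbf E_k|\zeta^k-F(x^k)|^q\le C, \tag{6}$$

where $\sigma$ is continuous, $q>2$ and $C$ is a constant.

**Theorem 2.2** *Assume (4) with $p=2$ and (6), and use the procedure of Theorem 2.1.*

*(i) If $\sigma$ takes a constant value $\sigma_*$ on $X^*$, in particular if the solution is unique, then*

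$$\sqrt k\,(F^k-F^*)\Rightarrow\mathcal N(0,\sigma_*^2). \tag{7}$$

*(ii) Suppose instead that $\sigma>0$ on $X^*$. Let $\tau_v$ be the first $k$ with $\sum_{s\le k}(\zeta^s-F^k)^2\ge v$. Then, as $v\to\infty$,*

$$\tau_v\,(F^{\tau_v}-F^*)/\sqrt v\Rightarrow\mathcal N(0,1).$$

The limit in (7) is the one obtained by spending all $k$ samples at a known solution.

**Theorem 2.3** *Let $a_k$ be positive and nonincreasing, let $G=1$, and consider any procedure.*

*(i) Let $X=[0,1]$ and $\sup_ka_kk^{1/p}=\infty$. Then there are a convex 1-Lipschitz $F$ and observations $\xi^k=\xi(x^k,\theta^k)$ satisfying (4), with i.i.d. $\theta^k$, such that a.s. $\limsup_k a_kR_k=\infty$ and $\sum_ka_kh_k=\infty$.*

*(ii) Let $X$ be a ball of diameter 1 in $R^n$. Then there are a convex 1-Lipschitz $F$ and time dependent observations satisfying (4) such that*

$$\mathbf E\sum_ka_kh_k\ge c'(p)\Big(\sum_{i=1}^n\big(2^{i/p}a_{2^i}\big)^2\Big)^{1/2},\qquad c'(p)>0 .$$

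*In particular, any constant $C_n$ in (5) is at least $c'(p)\sqrt n$.*

**Corollary 2.2** *Let $a_k$ be positive and nonincreasing. A bound $\mathbf E\sum_ka_kh_k\le C(n)GD$ for all problems satisfying (4) is attainable if and only if $a_k=O(k^{-1/p})$. For $p=2$, it is attainable with $C(n)$ independent of $n$ if and only if $\sum_ka_k^2<\infty$.*

**Remark 2.1** Suppose that $X^*$ is a segment across which $F$ has a kink. A procedure must keep looking for a slope of order $k^{-1/2}$ along the segment. Subgradient steps large enough for this lose a multiple of $k^{-1/2}$ per step across the segment.

The proof avoids this loss by working with the minimum of $F$ over a small ball, as a function of the center. This function is minimal on a whole ball, so a search tree of fixed depth serves every horizon. Its values are estimated by recursive calls of the procedure itself. Randomized branching bounds the probability of visiting a node independently of the horizon. The cost of each node can then be summed over all horizons.

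**Remark 2.2** Several ingredients are borrowed. Lemma 4.2 adapts the pyramid construction of Nemirovski and Yudin [20] and its use for regret by Agarwal et al. [1]. Medians of repeated trials go back to [20]. Minimization over small balls is used as an oracle in [6], and confidence levels depending on the ratio of horizon to sample size appear in [3]. The multiplication of bounds for random choices that are insensitive to the data is familiar from differential privacy [9]. The proof of Theorem 2.3(i) nests hard instances, as does the lower bound in [15].

The procedure of Theorem 2.1 has very large constants and is not proposed for computation. It restarts at times $2^j$, so the points $x^k$ themselves need not converge. The best power of $n$, between $1/2$ and $19$, remains open.

Without constraints, (7) can be obtained much more simply. Let $A_k^\beta$ be the coefficient of $t^k$ in $(1-t)^{-\beta-1}$. Number the steps from zero and sample at the Cesàro means of order $\beta$:

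$$z^k=-\frac1{\sqrt{k+1}}\sum_{s=0}^{k-1}\xi^s,\qquad x^k=\frac1{A_k^\beta}\sum_{s=0}^kA_{k-s}^{\beta-1}z^s. \tag{8}$$

The case $\beta=0$ is dual averaging [21]. Sampling at arithmetic means, $\beta=1$, is used in [7, 22], and a different interpolation between the two cases is used in [8].

**Theorem 2.4** *Let $F$ be a finite convex function on $X=R^n$ with $X^*\ne\emptyset$. Assume (4) with $p=2$ and some $G$, which need not be known. If $1/2<\beta<1$, then (8) gives $R_k/\sqrt k\to0$ in probability. If also (6) holds and $\sigma=\sigma_*$ on $X^*$, then (7) holds.*

## 3 Applications

**Example 3.1 Bias of the usual concurrent estimate.** Let $F(x)=|x|$ on $[-1,1]$ and $x^{k+1}=x^k-k^{-1/2}\xi^k$, where $\xi^k=1$ for $x^k\ge0$ and $\xi^k=-1$ otherwise. Then $h_k+h_{k+1}\ge k^{-1/2}$, so $\liminf R_k/\sqrt k\ge1$. Under (6) the limit (7) therefore fails, although the solution is unique and the subgradients are exact.

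**Example 3.2 Decision dependent distributions.** Suppose that $\mathbf P(x,\cdot)$ in (1) has a density $\ell(x,\theta)$ and that differentiation under the integral is allowed. One sample then gives both $\zeta=f$ and $\xi=\nabla_xf+f\,\nabla_x\ln\ell$. Under the conditions of Theorem 2.2(ii), including convexity of $F$, the interval

$$F^{\tau_v}\pm z\sqrt v/\tau_v$$

covers $F^*$ with limiting probability $\mathbf P\{|\mathcal N(0,1)|\le z\}$. No separate validation sample is needed.

**Example 3.3 Adaptive sampling.** As in the adaptive scheme of [10], let a further parameter $y^k$ control the sampling distribution. Suppose that the observations retain (4) with $p=2$, and (6) with variance $\psi(x^k,y^k)$ in place of $\sigma^2(x^k)$. Bound (5) holds for every rule that chooses $y^k$ from the past.

If the rule achieves $k^{-1}\sum_{s\le k}\psi(x^s,y^s)\to\psi^*$ in probability, with $\psi^*$ constant, then (2), Corollary 2.1 and Theorem 1.2 give $\sqrt k(F^k-F^*)\Rightarrow\mathcal N(0,\psi^*)$. This is the limit theorem of adaptive Monte Carlo integration [2], now with an unknown decision.

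**Example 3.4 Risk functions.** Minimization of the conditional value at risk of a convex loss $g(x,\theta)$ at tail level $\lambda$ leads to

$$F(x,t)=t+\lambda^{-1}\mathbf E\,(g(x,\theta)-t)_+ .$$

When losses have atoms and gaps, this function can have both kinks and many minimizers. On a compact convex set of pairs $(x,t)$, with i.i.d. samples, Theorem 2.1 applies whenever the Lipschitz constant of $g(\cdot,\theta)$ has a known bound on its $p$-th moment.

## 4 Proofs

In the two lemmas and the proof of Theorem 2.1 we divide $F$ and $\xi^k$ by $G$, so that $G=1$.

A *comparison* of $x''$ with $x'$ is one step at the point $x'+U(x''-x')$, where $U$ is uniform on $[0,1]$. Its result is $\langle\xi,x''-x'\rangle$.

**Lemma 4.1** *Let $x',x''\in X$ be determined by the past. The average of $m$ comparisons differs from $F(x'')-F(x')$ by at most $4\|x''-x'\|m^{-\alpha}$ in conditional mean absolute value.*

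**Proof.** The function $t\mapsto F(x'+t(x''-x'))$ is convex and Lipschitz, and $\langle\mathbf E_k\xi^k,x''-x'\rangle$ is a subgradient of it at $U$. This subgradient is a.s. the derivative. Hence each result has conditional mean $F(x'')-F(x')$. Its centered $p$-th moment is at most $2^p\|x''-x'\|^p$. Now apply the inequality $\mathbf E|\sum d_i|^p\le2\sum\mathbf E|d_i|^p$ for martingale differences, valid for $1\le p\le2$ [4]. □

**The search tree.** Fix $N\ge1$, to be chosen later, and put

$$r=\frac1{4n},\quad \kappa=\frac1{64n^3},\quad t_0=\Big\lceil\frac2\kappa\ln(16n)\Big\rceil,\quad \gamma=\frac1{8\sqrt n\,(t_0+1)},$$

$$S=\lfloor8n(n+2)\ln(4N)\rfloor+1,\quad T=S(t_0+1),\quad b=4n,\quad K=5n^{3/2}.$$

Let $Q\subseteq X$ be nonempty, compact and convex, with diameter at most $w$, where $w>0$. Let $B$ be the closed unit ball, $\delta=w/(2N)$ and $Z=Q+\delta B$. For $z\in Z$ define

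$$Q(z)=Q\cap(z+\delta B),\qquad \varphi(z)=\min_{Q(z)}F,\qquad F_Q=\min_QF .$$

Each $Q(z)$ has diameter at most $w/N$. The function $\varphi$ is convex on $Z$ and attains its minimum $F_Q$ on a whole ball of radius $\delta$.

We consider finite rooted trees, whose non-leaf vertices are called *nodes*. Each node $v$ carries a list of points of $Z$, called *probes*. Some probes are *candidates*, and there is one outgoing edge for each candidate. Let $\bar\varphi(v)$ be the largest value of $\varphi$ at the probes, and $M(v)$ the difference between the largest and smallest values. The choice of a candidate $z$ is *correct* if

$$M(v)>0\quad\text{and}\quad\varphi(z)\ge\max_{\text{candidates}}\varphi-\gamma M(v).$$

**Lemma 4.2** *There is a tree depending only on $Q,w,N$, with at most $T$ nodes on each path and between 3 and $b$ probes at each node, that has the following properties for every $F$.*

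*(a) Every path from the root to a leaf contains an incorrect choice.*

*(b) For every node $v$,*

$$\bar\varphi(v)-F_Q\le KM(v)+K\sum_{v'}M(v'), \tag{9}$$

*where the sum is over the nodes preceding $v$ at which the path to $v$ makes an incorrect choice.*

**Proof.** A path consists of $S$ stages, which produce ellipsoids $E_0,\dots,E_S$. The first, $E_0$, is a ball of radius $2w$ centered in $Q$, so it contains $Z$. In stage $s$ use affine coordinates in which $E_s$ is the unit ball. Denote their norm by $|\cdot|$ and their basis vectors by $e_i$.

The stage selects a unit vector $e$ and sets

$$E_{s+1}=\{u:\ |u|^2+\lambda(\langle e,u\rangle+1)(\langle e,u\rangle-2r)\le1\},\qquad\lambda=\frac1{n+2}.$$

This ellipsoid contains $\{u\in E_s:\langle e,u\rangle\le2r\}$, and in particular the center $0$. Completing the square gives

$$\Big(\frac{\operatorname{vol}E_{s+1}}{\operatorname{vol}E_s}\Big)^2\le\frac{(1+2r\lambda+\lambda^2/4)^n}{1+\lambda}\le\exp\Big(-\frac\lambda2+\frac{(n+2)\lambda^2}4\Big)=\exp\Big(-\frac\lambda4\Big).$$

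By the choice of $S$, the ellipsoid $E_S$ has smaller volume than a ball of radius $\delta$.

*Selection of $e$.* If $Z$ does not contain $\{|u|\le2r\}$, separation gives a unit vector $e$ with $\langle e,u\rangle\le2r$ on $Z$. Such a stage has no nodes and loses no point of $E_s\cap Z$.

Otherwise every node of the stage has the probes $0,\pm re_1,\dots,\pm re_n$. The candidates at the first node are the points $\pm re_i$; call the chosen one $y_0$. Given $y_t$ with $t<t_0$, the next node has $2n-1$ additional probes, which are its candidates:

$$y_t,\qquad(1-\kappa)y_t\pm\sqrt\kappa\,|y_t|f_i,\quad i=1,\dots,n-1. \tag{10}$$

Here the $f_i$ form an orthonormal basis of $y_t^\perp$. If $y_t$ is chosen, the stage ends with $e=y_t/|y_t|$. Otherwise the chosen point is $y_{t+1}$. If $y_{t_0}$ is reached, the stage ends with $e=y_{t_0}/|y_{t_0}|$.

We have $|y_{t+1}|^2=(1-\kappa+\kappa^2)|y_t|^2\le\exp(-\kappa/2)|y_t|^2$. So all probes have norm at most $r$, and $|y_{t_0}|\le r/(4\sqrt n)$.

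*Estimates within a stage.* Put $\psi=\varphi-\varphi(0)$ and $H=\max_{i,\pm}\psi(\pm re_i)\ge0$. Then $H\le M(v)$ at every node of the stage. The convex hull of the points $\pm re_i$ contains the ball of radius $r/\sqrt n$. Convexity along lines through $0$ gives

$$\psi(u)\le\frac{H\sqrt n\,|u|}r\quad\Big(|u|\le\frac r{\sqrt n}\Big),\qquad \psi(u)\ge-\frac{H\sqrt n\,|u|}r\quad(u\in Z). \tag{11}$$

In particular, with $m_s=\inf_{E_s\cap Z}\varphi$,

$$\varphi(0)\le m_s+4n^{3/2}H. \tag{12}$$

Suppose that all choices of the stage are correct. Then $H>0$, since otherwise (11) gives $M=0$ at the first node. At any node let $H'$ be the largest value of $\psi$ on the candidates. If $H'\ge H/2$, then (11) gives

$$M\le\max(H,H')+\sqrt nH\le4\sqrt nH'.$$

The chosen point therefore has $\psi\ge(1-\vartheta)H'$, where $\vartheta=4\sqrt n\gamma=1/(2t_0+2)\le\kappa/4$. By induction, $\psi(y_t)\ge(1-\vartheta)^{t+1}H\ge H/2$ for every $y_t$ that is reached.

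On the other hand, (11) would give $\psi(y_{t_0})\le H/4$. So the stage ends by choosing $y=y_t$ in (10), and at that node $H'\le(1+\kappa)\psi(y)$.

The point $y$ is interior to $Z$. Let $g$ be a subgradient of $\varphi$ there, so that $\langle g,y\rangle\ge\psi(y)>0$. Every candidate $y'$ satisfies

$$\langle g,y'-y\rangle\le H'-\psi(y)\le\kappa\langle g,y\rangle .$$

By (10), $|\langle g,f_i\rangle|\le2\sqrt\kappa\,\langle g,e\rangle$. The component of $g$ orthogonal to $e$ thus has norm at most $2\sqrt{n\kappa}\,\langle g,e\rangle=r\langle g,e\rangle$. If $u\in E_s\cap Z$ and $\langle e,u\rangle>2r$, it follows that

$$\varphi(u)-\varphi(y)\ge\langle g,e\rangle\big(\langle e,u\rangle-|y|-r\big)>0 .$$

So a stage with correct choices keeps $0$ and loses only points with $\varphi>\varphi(0)$.

*Conclusion.* A stage without incorrect choices loses no minimizer of $\varphi$, and has $m_{s+1}\le m_s$. Since $E_S$ cannot contain a ball of radius $\delta$, this proves (a). In particular, the root is a node.

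If a stage has an incorrect choice at $v'$, then (12) gives $m_{s+1}\le\varphi(0)\le m_s+KM(v')$. For a node $v$ of stage $s$ it gives $\bar\varphi(v)\le\varphi(0)+M(v)\le m_s+KM(v)$. Since $m_0=F_Q$, (b) follows. □

**Proof of Theorem 2.1.** Put

$$\nu=\frac1{2bT},\qquad L=\Big\lceil\log_2\frac{2b}\nu\Big\rceil,\qquad A=2+\frac{12b}{\gamma\nu}.$$

*Step 1. The procedure.* By recursion on $j$ we define a run $\mathcal P(Q,w,j)$, which makes exactly $2^j$ steps, all in $Q$. For $j=0$ it makes one step at a fixed point of $Q$.

For $j\ge1$ it walks down the tree of Lemma 4.2, performing at each node a *test* that selects a candidate. On reaching a leaf it begins a new *pass* from the root. It stops as soon as $2^j$ steps have been made.

The test at a node with probes $z_1,z_2,\dots$ goes through levels $l=0,\dots,j-1$. Level $l$ consists of $(j-l)L$ *trials*. Each trial has two parts:

1. For each probe $z_i$, execute $\mathcal P(Q(z_i),w/N,l)$. Let $\bar x_i$ be the mean of its $2^l$ points.
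2. For each $i$, make $2^l$ comparisons of $\bar x_i$ with $\bar x_1$ and average the results.

After the level, let $d_i$ be a median of the $i$-th averages, and put $\hat M=\max_id_i-\min_id_i$ and $\varepsilon_l=96w2^{-\alpha l}$. If $\hat M\le A\varepsilon_l$, the test goes to the next level. Otherwise it ends and selects candidate $i$ at random, with probability proportional to

$$\omega_i(d)=\Big(d_i-\max_{\text{candidates}}d+\frac\gamma2\hat M\Big)_+. \tag{13}$$

A trial takes between $6\cdot2^l$ and $2b\,2^l$ steps. Level $j-1$ therefore cannot be completed, and the run is well defined.

The procedure of the theorem executes $\mathcal P(X,D,j)$ during steps $2^j\le k<2^{j+1}$, for $j=0,1,\dots$.

*Step 2. The induction.* Fix $F$. Let $W_j(Q,w)$ be the least constant that bounds the expected sum of $F(x)-F_Q$ over a run $\mathcal P(Q,w,j)$, conditionally on the past at its start, for all observations satisfying (4). It is at most $2^jw$. It also bounds an interrupted run, because the terms are nonnegative and the run could be completed with exact subgradients.

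We prove by induction on $J$ that, for a suitable $N$ and all $Q,w$,

$$\sum_{j=0}^J2^{-j/p}W_j(Q,w)\le Nw. \tag{14}$$

This gives (5) with $C_n=N$. The case $J=0$ is clear. Assume (14) for $J-1$, fix $Q,w$, and let $1\le j\le J$. For a probe $z_i$ write $W_{l,i}=W_l(Q(z_i),w/N)$. The induction hypothesis reads

$$\sum_{l<J}2^{-l/p}W_{l,i}\le w. \tag{15}$$

All estimates for a trial, a test or a pass below are conditional on the past at its start.

*Step 3. Accuracy of a test.* Put $d_i^0=\varphi(z_i)-\varphi(z_1)$. By convexity and (15), the nonnegative quantity $F(\bar x_i)-\varphi(z_i)$ has mean at most $2^{-l}W_{l,i}\le w2^{-\alpha l}$. By Lemma 4.1, the $i$-th average of a trial then estimates $d_i^0$ with mean absolute error at most $6w2^{-\alpha l}$. Its error exceeds $\varepsilon_l$ with probability at most $1/16$.

Say that a completed level *fails* if $|d_i-d_i^0|>\varepsilon_l$ for some $i$. The median of $m$ trials has such an error only if at least half of the trials do. This has probability at most $2^m16^{-m/2}=2^{-m}$. Hence

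$$\mathbf P\{\text{level }l\text{ fails}\}\le b\,2^{-(j-l)L}\le\nu2^{l-j}. \tag{16}$$

In particular, a test contains a failed level with probability at most $\nu$.

Suppose that the test at $v$ ends at a level that does not fail. Then $M=M(v)\ge(A-2)\varepsilon_l>0$. When $d$ is replaced by $d^0$, and accordingly $\hat M$ by $M$, the expression inside the brackets in (13) changes by at most

$$3\varepsilon_l\le\frac{\gamma\nu M}{4b}\le\frac{\gamma M}2 .$$

So every candidate with $\omega_i(d)>0$ is a correct choice.

Let $\pi_i(v)=\omega_i(d^0)/\sum_{i'}\omega_{i'}(d^0)$, with the sum over candidates. The denominator is at least $\gamma M/2$. The selection probabilities therefore differ from $\pi_i(v)$ by at most $2b\cdot3\varepsilon_l/(\gamma M/2)\le\nu$.

Put $\pi_i(v)=0$ when $M(v)=0$. Allowing for failed levels, we have in all cases

$$\mathbf P\{\text{the test at }v\text{ selects }i\}\le\pi_i(v)+2\nu. \tag{17}$$

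The right side does not depend on $j$ or on the distribution of the observations.

*Step 4. Visits to the nodes.* Let $\mu(v)$ be the product of the bounds (17) along the path from the root to $v$. At each node these bounds sum to at most $1+2b\nu=1+1/T$. The nodes of any one depth thus have total weight at most $(1+1/T)^T<3$, and

$$\sum_v\mu(v)\le3T. \tag{18}$$

A pass visits $v$ with probability at most $\mu(v)$. By Lemma 4.2(a), it reaches a leaf only if one of its tests contains a failed level. This has probability at most $T\nu\le1/2$. The expected number of passes is therefore at most 2, and the expected number of visits to $v$ is at most $2\mu(v)$.

*Step 5. The cost of a node over all horizons.* Consider a visit to $v$. Let $\tau\le2^j$ be its number of steps, and $\chi$ the indicator that it ends with an incorrect choice. Charge the visit

$$\sum_{\text{steps of the visit}}(F(x)-\bar\varphi(v))_+\;+\;KM(v)\,(\tau+2^j\chi). \tag{19}$$

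By (9), the sum of $F(x)-F_Q$ over the run is at most the sum of all charges. We shall bound the expectation of (19) by numbers $c_j(v)$ that do not depend on the distribution of the observations. Then

$$W_j(Q,w)\le2\sum_v\mu(v)c_j(v). \tag{20}$$

Consider the first term of (19). The recursive runs of a trial contribute at most $\sum_iW_{l,i}$ in expectation. Every comparison point $x$ satisfies

$$(F(x)-\bar\varphi(v))_+\le\sum_i\big(F(\bar x_i)-\varphi(z_i)\big)$$

by convexity. A trial has at most $b2^l$ such points, so it contributes at most $2b\sum_iW_{l,i}$ in all. Using (15) and $\sum_{m\ge1}m2^{-m/p}<9$, we get

$$\sum_{j=1}^J2^{-j/p}\sum_{l<j}(j-l)L\cdot2b\sum_iW_{l,i}\le18b^2Lw. \tag{21}$$

The second term of (19) vanishes if $M=M(v)=0$. Otherwise let $l^*$ be the least $l\ge0$ with $M>(A+2)\varepsilon_l$. Since $M\le w$, we have $l^*\ge1$. Minimality then gives

$$M2^{\alpha l^*}\le192(A+2)w. \tag{22}$$

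For $j\le l^*$ use the bound $\tau+2^j\chi\le2^{j+1}$, which always holds.

Let $j>l^*$. If no level $l\le l^*$ fails, the visit ends at level $l^*$ at the latest. In that case $\chi=0$ and

$$\tau\le\sum_{l\le l^*}2bL(j-l)2^l\le8bL(j-l^*)2^{l^*}.$$

By (16), the opposite event has probability at most $2\nu2^{l^*-j}$. It contributes at most $4\nu2^{l^*}$ to the expectation of $\tau+2^j\chi$. This expectation is therefore at most $9bL(j-l^*)2^{l^*}$.

Since $1-2^{-\alpha}\ge\alpha/2$, these bounds satisfy

$$\sum_{j\le l^*}2^{-j/p}2^{j+1}+\sum_{j>l^*}2^{-j/p}\,9bL(j-l^*)2^{l^*}\le\Big(\frac4\alpha+81bL\Big)2^{\alpha l^*}. \tag{23}$$

Let $c_j(v)$ be the sum of the bounds just obtained for the two terms of (19). By (21)–(23), every node satisfies

$$\sum_{j=1}^J2^{-j/p}c_j(v)\le\Gamma w,\qquad\Gamma=18b^2L+192K(A+2)\Big(\frac4\alpha+81bL\Big). \tag{24}$$

*Step 6. Choice of $N$.* Since $\mu$ does not depend on $j$, (18), (20) and (24) give

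$$\sum_{j=0}^J2^{-j/p}W_j(Q,w)\le(1+6T\Gamma)\,w .$$

Put $\Lambda=\ln(4nN)$. With absolute implied constants,

$$T=O(n^5\Lambda^2),\qquad\gamma^{-1}=O(n^{7/2}\Lambda),\qquad A=O(n^{21/2}\Lambda^3),\qquad L=O(\Lambda).$$

Hence $1+6T\Gamma=O(n^{18}\Lambda^6/\alpha)$. This is at most $N$ if $N=c(p)n^{19}$ and $c(p)$ is large enough. The choice does not depend on $J$, $Q$, $w$ or $F$, so the induction is complete. □

**Proof of Corollary 2.1.** The variable $Y=\sum_ss^{-1/p}h_s$ is integrable by (5), and $k^{-1/p}R_k\le Y$. Kronecker's lemma gives a.s. convergence, and dominated convergence gives convergence in mean. Also $\sum_j2^{-j/p}R_{2^j}\le Y/(1-2^{-1/p})\le4Y$. The last assertion follows from convexity. □

**Proof of Theorem 2.2.** Put $\eta^s=\zeta^s-F(x^s)$ and $\Sigma_k=\sum_{s\le k}\sigma^2(x^s)$. By compactness, for every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$\min_{X^*}\sigma^2-\varepsilon-C_\varepsilon h_s\le\sigma^2(x^s)\le\max_{X^*}\sigma^2+\varepsilon+C_\varepsilon h_s .$$

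Since $R_k=o(\sqrt k)$, a.s. all limit points of $\Sigma_k/k$ lie between $\min_{X^*}\sigma^2$ and $\max_{X^*}\sigma^2$. Part (i) now follows from (2) and Theorem 1.2.

For (ii), write

$$V_k=\sum_{s\le k}(\zeta^s-F^k)^2=\sum_{s\le k}(\eta^s+h_s)^2-k(F^k-F^*)^2 .$$

Averages of martingale differences with bounded moments of some order greater than one tend to zero a.s. [12]. Thus $F^k\to F^*$ and $\sum_{s\le k}(\eta^s)^2=\Sigma_k+o(k)$ a.s. Also $\sum_{s\le k}h_s^2\le GDR_k=o(k)$. The Cauchy–Schwarz inequality now gives $V_k=\Sigma_k+o(k)$ a.s.

The sequence $\Sigma_k$ has bounded increments and grows at least linearly. Since $V_{\tau_v-1}<v\le V_{\tau_v}$, we obtain a.s. that $\tau_v$ is finite, $\tau_v\to\infty$, $\tau_v=O(v)$ and $\Sigma_{\tau_v}/v\to1$. Hence $R_{\tau_v}=o(\sqrt v)$, and (2) and Theorem 1.2 finish the proof. □

**Proof of Theorem 2.3.** (i) Choose increasing integers $k_m$ with $a_{k_m}k_m^{1/p}\ge m^23^m$, and put $\beta_m=1/(m^2k_m)$. Let $I_0=[0,1]$, and let $I_m$ be the left or right closed third of $I_{m-1}$, according to an independent fair coin. Let $x^*$ be the common point of these intervals. For $\theta$ uniform on $[0,1]$, set $\xi(x^*,\theta)=0$ and

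$$\xi(x,\theta)=\operatorname{sign}(x-x^*)\,\beta_m^{-1/p}\,\mathbf 1\{\theta\le\beta_m\},\qquad x\in I_{m-1}\setminus I_m .$$

Then $\mathbf E|\xi|^p\le1$. The mean $g(x)=\operatorname{sign}(x-x^*)\beta_m^\alpha$ is nondecreasing in $x$. So (4) holds for the convex function $F(x)=\int_{x^*}^xg$.

Consider the auxiliary run in which $\xi$ is replaced by zero on $I_{m-1}$. Its first $k_m$ points coincide with the true ones unless $\theta^s\le\beta_m$ for some $s\le k_m$. That event has probability at most $m^{-2}$, so a.s. it occurs for only finitely many $m$.

The auxiliary run does not depend on the $m$-th or later coins. Condition on the earlier coins, all $\theta^s$ and all auxiliary random numbers. With probability at least $1/2$, at least half of its first $k_m$ points lie at the midpoint of $I_{m-1}$ or on the side of it opposite to $I_m$. By the conditional Borel–Cantelli lemma, this a.s. happens for infinitely many $m$.

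Each such point has $F\ge\beta_m^\alpha3^{-m}/2$. Since $2\alpha\le1$, a.s. for infinitely many $m$,

$$a_{k_m}R_{k_m}\ge\tfrac14\,a_{k_m}k_m^{1/p}m^{-2\alpha}3^{-m}\ge m/4 .$$

By Fubini's theorem this remains true for some fixed sequence of coins. Finally, $\sum_{s\le k}a_sh_s\ge a_kR_k$.

(ii) Center the ball at $0$. Take numbers $r_i\ge0$ with $\sum r_i^2=1/4$ and independent fair signs $\epsilon_i$. Let

$$F(x)=\sum_{i=1}^ns_i|x_i-\epsilon_ir_i|,\qquad s_i=c\,2^{-\alpha i},$$

so that $F^*=0$. Put $\beta_{ik}=\frac14(k2^i)^{-1/2}$ for $k\le2^i$, and $\beta_{ik}=1$ otherwise. With independent indicators $\chi_{ik}$ of means $\beta_{ik}$, define

$$\xi_i^k=s_i\beta_{ik}^{-1}\chi_{ik}\operatorname{sign}(x_i^k-\epsilon_ir_i).$$

These observations are unbiased, and

$$\mathbf E_k\|\xi^k\|^p\le\sum_is_i^p\beta_{ik}^{1-p}\le c^p\Big(4\sum_{i:\,2^i\ge k}(k2^{-i})^{(p-1)/2}+\sum_{i\ge1}2^{-(p-1)i}\Big)\le1$$

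for a small $c$ depending only on $p$. The same bound shows that $F$ is 1-Lipschitz.

With probability at least $1/2$, independently of the signs, $\chi_{ik}=0$ for all $k\le2^i$. On this event the points $x^k$, $k\le2^i$, do not depend on $\epsilon_i$. Hence $\mathbf E|x_i^k-\epsilon_ir_i|\ge r_i/2$ for these $k$, and

$$\mathbf E\sum_ka_kh_k\ge\frac c2\sum_{i=1}^nr_i\,2^{i/p}a_{2^i}.$$

Take $r_i$ proportional to $2^{i/p}a_{2^i}$, and fix signs for which the expectation is at least its average. □

**Proof of Corollary 2.2.** The first assertion follows from Theorem 2.1 and from Theorem 2.3(i), applied to a segment in $R^n$. For the second, sufficiency is Theorem 1.1 with $\rho_k=a_kD/G$. Necessity follows from Theorem 2.3(ii), since $\sum_i2^ia_{2^i}^2$ and $\sum_ka_k^2$ converge together. □

**Proof of Theorem 2.4.** We use the following properties of the Cesàro numbers [24]:

- $\sum_{s\le k}A^a_{k-s}A^{a'}_s=A_k^{a+a'+1}$.
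- For $a>-1$, $A_k^a$ is positive and of exact order $(k+1)^a$.
- For $k\ge1$, $A_k^{-\beta-1}$ is negative and of exact order $k^{-\beta-1}$.

Below, $c$ and $C$ are positive constants that may depend on the problem and on $\beta$.

Put $a_{ts}=A_{t-s}^{-\beta-1}A_s^\beta$. Inverting (8) gives $z^t=\sum_{s\le t}a_{ts}x^s$. Moreover,

$$\sum_{s\le t}a_{ts}=1,\qquad a_{ts}<0\quad(s<t),\qquad\sum_{t=s}^ka_{ts}=A_{k-s}^{-\beta}A_s^\beta .$$

Let $g^t=\mathbf E_t\xi^t$ and $B_{st}=F(x^s)-F(x^t)-\langle g^t,x^s-x^t\rangle\ge0$. For $u\in X^*$,

$$\langle g^t,x^s-u\rangle=h_s-B_{st}+\big[\langle g^t,x^t-u\rangle-h_t\big]. \tag{25}$$

The term in square brackets is nonnegative and does not depend on $s$. Multiplying by $a_{ts}$ and summing over $s$ gives

$$\langle g^t,z^t-u\rangle\ge\sum_{s\le t}a_{ts}h_s+\sum_{s<t}|a_{ts}|B_{st}. \tag{26}$$

Let $S_t=\sum_{s<t}\xi^s$ and $\Phi_t=\|S_t\|^2/(2\sqrt{t+1})$. Then

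$$\Phi_{t+1}\le\Phi_t-\langle\xi^t,z^t\rangle+\frac{\|\xi^t\|^2}{2\sqrt{t+1}},\qquad-\langle S_{k+1},u\rangle\le\frac12\Phi_{k+1}+\sqrt{k+2}\,\|u\|^2 .$$

Fix $u\in X^*$, sum over $t\le k$, take expectations and use (26). This gives

$$\mathbf E\Big[\sum_{s\le k}A_{k-s}^{-\beta}A_s^\beta h_s+\sum_{s<t\le k}|a_{ts}|B_{st}+\frac12\Phi_{k+1}\Big]\le(\|u\|^2+G^2)\sqrt{k+2}. \tag{27}$$

All terms on the left are nonnegative. Hence $\mathbf E\|S_k\|^2\le C(k+1)$, and $\mathbf E\|z^k\|^2$ and $\mathbf E\|x^k\|^2$ are bounded. The coefficient of $h_s$ is at least $c$ for $s\ge k/2$. Summing over dyadic blocks gives $\mathbf ER_k\le C\sqrt k$.

Fix $\lambda,\varepsilon\in(0,1)$, and put $I=\{s:\lambda k\le s\le k\}$ and $m=\lceil\varepsilon k\rceil$. Because $\beta>1/2$, the squares of the weights defining $x^s$ sum to at most $C/(s+1)$. Therefore

$$\max_{s\in I}\|x^s\|^2\le\frac C{\lambda k}\sum_{i\le k}\|z^i\|^2,$$

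which is bounded in probability.

Let $d_s=\operatorname{dist}(x^s,X^*)$. On any fixed ball and for any $\varepsilon'>0$, compactness gives $d_s^2\le\varepsilon'+C'h_s$ for some $C'$. Since $\mathbf ER_k/k\to0$, it follows that $k^{-1}\sum_{s\in I}d_s^2\to0$ in probability.

In (25), take for $u$ the point of $X^*$ nearest to $x^s$. Average over $s<t\le s+m$ and sum over $s\in I$:

$$\sum_{s\in I}h_s\le\frac1m\sum_{s\in I}\sum_{t=s+1}^{s+m}B_{st}+\frac1m\sum_{s\in I}d_s\Big\|\sum_{t=s+1}^{s+m}g^t\Big\|. \tag{28}$$

For these pairs, $|a_{ts}|\ge c(\lambda k)^\beta m^{-1-\beta}$. By (27) at time $2k$, the first term on the right has expectation at most $C(\varepsilon/\lambda)^\beta\sqrt k$ for large $k$.

In the second term, the inner sum is $S_{s+m+1}-S_{s+1}$ minus a sum of $m$ martingale differences. Its second moment is thus at most $Ck$. By the Cauchy–Schwarz inequality, the second term divided by $\sqrt k$ is at most $\varepsilon^{-1}(k^{-1}\sum_{s\in I}d_s^2)^{1/2}$ times a quantity bounded in probability. It therefore tends to zero in probability.

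The indices $s<\lambda k$ contribute at most $C\sqrt{\lambda k}$ to $\mathbf ER_k$. Hence, for every $a>0$,

$$\limsup_k\mathbf P\{R_k>a\sqrt k\}\le\frac Ca\Big(\sqrt\lambda+(\varepsilon/\lambda)^\beta\Big).$$

Let $\varepsilon\to0$ and then $\lambda\to0$. This proves the first assertion.

Under (6) the variances $\sigma^2(x^s)$ are uniformly bounded. On any fixed ball, $|\sigma^2(x^s)-\sigma_*^2|\le\varepsilon'+C'h_s$ as above. Since $\mathbf E\|x^s\|^2$ is bounded, $k^{-1}\sum_{s\le k}\sigma^2(x^s)\to\sigma_*^2$ in mean. Now (2) and Theorem 1.2 give (7). □
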